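\documentclass[runningheads,11pt]{llncs}
\usepackage{amsmath,amssymb,booktabs,geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}

\begin{document}
\title{When Fairness, Efficiency and Truthfulness Coexist under Quantile Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fairness, Efficiency and Truthfulness under Quantile Valuations}
\institute{}
\maketitle

\begin{abstract}
Under the quantile valuations of Aziz, Narang and Suzuki, a bundle is worth a fixed quantile of its item values. We show that in this model exact share fairness, efficiency and truthfulness can be achieved together. For any number of agents with publicly known, possibly different quantiles, we give a polynomial-time strategyproof mechanism that is envy-free up to one item (EF1) and gives every agent her full maximin share (MMS) within every group of agents. When no agent values two items equally, it is also Pareto optimal and group strategyproof. On that domain we characterize, up to the agents' values, all neutral, Pareto optimal and group strategyproof mechanisms.

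When ties are allowed, every instance still has an allocation that is MMS, EF1 and Pareto optimal, and EF1 costs nothing for any monotone welfare objective. With ties and a common quantile $\tau$, a strategyproof, Pareto optimal MMS mechanism exists for all numbers of items exactly when $\tau\in\{0,1\}$ or $\tau/(1-\tau)$ is an integer plus a unit fraction. With private quantiles, these three properties are incompatible already for two agents.
\end{abstract}

\section{Introduction}

A rule for dividing indivisible items should be fair, efficient and immune to misreporting. For additive valuations these goals conflict. An allocation that gives everyone her maximin share need not exist \cite{KPW}. Even for two agents, no deterministic truthful mechanism that allocates all $m\geq5$ items is EF1, and none guarantees more than a $1/\lfloor m/2\rfloor$ fraction of the maximin share \cite{ABCM}. The best known ways around these results restrict agents to binary marginal values or to lexicographic preferences.

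Now consider editors who must divide a year's submissions. One judges her pile by its median paper, another by its best tenth, and a third by its worst paper. They may rank the papers quite differently. An extra paper can make a pile better or worse, so the usual arguments for monotone valuations do not apply.

\paragraph{Quantile Valuations.} Aziz, Narang and Suzuki \cite{ANS} introduced quantile valuations to model such agents, and studied the complexity of maximizing utilitarian and egalitarian welfare. They left open whether maximin shares can be guaranteed, whether EF1 or EFX is compatible with Pareto optimality, whether Nash welfare remains fair, and what strategyproof mechanisms can achieve.

\paragraph{Fairness, Efficiency and Incentives.} We show that one mechanism meets the requirements of fairness, efficiency and truthfulness at once when quantiles are known and rankings are strict. Once the size of a bundle is fixed, its value is decided by a fixed number of its best items. The mechanism chooses bundle sizes that minimize the total number of these decisive items. Agents then pick their decisive items in decreasing order of quantile, and the remaining items fill up the bundles.

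\subsection{Our Results}

We consider both balanced and unconstrained allocations. Mechanisms are deterministic and use no money. Quantiles are public unless stated otherwise. An instance is \emph{strict} if no agent values two items equally. Table~\ref{tab} summarizes the guarantees.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
 & \textbf{Strict instances} & \textbf{Ties allowed}\\
\midrule
\textbf{Balanced} & GMMS+swap-EF+PO+GSP$^\dagger$ (Th.~\ref{thm:bal}) & GMMS+swap-EF+SP$^\dagger$ (Th.~\ref{thm:bal})\\
\midrule
\textbf{Unconstrained} & GMMS+EF1+PO+GSP$^\dagger$ (Th.~\ref{thm:main}) & GMMS+EF1+SP$^\dagger$ (Th.~\ref{thm:main})\\
 & & MMS+EF1+PO (Cor.~\ref{cor:all})\\
 & & MMS+PO+SP iff $\tau\in\mathcal T$ (Th.~\ref{thm:dich})\\
\bottomrule
\end{tabular}
\medskip
\caption{Properties that hold simultaneously. GMMS is groupwise maximin share fairness, swap-EF is envy-freeness up to one swap, PO is Pareto optimality, and (G)SP is (group) strategyproofness. A $\dagger$ marks a polynomial-time mechanism. The last entry concerns a common quantile and all numbers of items. The others allow heterogeneous quantiles.}\label{tab}
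\end{table}

\paragraph{An Exactly Fair Mechanism.} Our main result is Theorem~\ref{thm:main}. For unconstrained allocations, the mechanism above is strategyproof, EF1 and groupwise maximin share fair on every instance. The last property means that no agent can guarantee herself more by redividing the items of any group that contains her. On strict instances the mechanism is also Pareto optimal and group strategyproof. Under quantile valuations, EF1 coincides with EFX for items of positive marginal value. Theorem~\ref{thm:bal} is the counterpart for balanced allocations, where a swap of two items replaces the deletion of one.

\paragraph{Characterization.} On strict instances, the neutral, Pareto optimal and group strategyproof mechanisms are, up to the agents' values, exactly the \emph{tight quota mechanisms} defined in Section~\ref{sec:quota} (Theorem~\ref{thm:char}). For unconstrained allocations these three axioms therefore imply EF1.

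\paragraph{Ties and Private Quantiles.} In the unconstrained setting, any allocation can be made EF1 in polynomial time without hurting anyone, even with ties (Theorem~\ref{thm:repair}). Hence every instance has an allocation that is MMS, EF1 and Pareto optimal, and some maximizer of Nash, utilitarian or egalitarian welfare is EF1. Both assumptions of the main result are needed once strategyproofness is also required. With ties, Theorem~\ref{thm:dich} determines exactly which common quantiles admit a strategyproof, Pareto optimal MMS mechanism for all numbers of items. They form a countable set $\mathcal T$ that contains $1/3$, $1/2$ and $3/5$, but not $2/5$. With private quantiles, no such mechanism exists for two agents and four items, even on strict instances (Theorem~\ref{thm:private}).

\paragraph{Identical Valuations.} Tight quota mechanisms attain the best possible worst-case welfare when each agent's multiset of item values is fixed. As a consequence, unconstrained utilitarian welfare can be maximized in polynomial time under identical valuations. This settles the open entry in the table of \cite{ANS}.

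\subsection{Related Work}

\paragraph{Exact Maximin Shares.} The maximin share is due to Budish \cite{Bud}, and its groupwise strengthening to Barman et al.\ \cite{BBKN}. The survey \cite{survey} asks for further valuation classes in which MMS allocations always exist. Known classes include weakly lexicographic valuations \cite{EPS}, additive valuations with two common item values \cite{Fei}, and personalized bivalued goods or chores \cite{Zha}. At a fixed threshold, a quantile agent with $0<\tau<1$ behaves like a two-valued additive agent for whom some items are goods and the others are chores. The signs differ between agents and there may be many item types, so neither \cite{Zha} nor the results for two item types \cite{CWZ} apply.

\paragraph{Quota Mechanisms.} Letting agents pick fixed numbers of items in turn is a classical idea. Such mechanisms were characterized for unit demand by Svensson \cite{Sve}, and for several domains of preferences over bundles in \cite{Pap,HL,BM}. Our characterization follows their method of first determining the outcome on unanimous profiles. Two features are specific to our setting: quotas are generally smaller than bundle sizes, and only some quotas are efficient.

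The closest positive results are those of Hosseini et al.\ \cite{HSVX}, who combine EFX, Pareto optimality and strategyproofness for lexicographic preferences, and of Babaioff et al.\ \cite{BEF}, who do so for submodular valuations with binary marginals. Both classes are monotone.

\paragraph{Envy beyond Additivity.} Several variants of EFX for non-monotone valuations appear in \cite{Ber}. EF1 allocations exist for all Boolean valuations \cite{SV}, while EFX allocations need not exist for monotone valuations \cite{Akr}. Envy up to an exchange of two items is studied in \cite{MMP}.

\paragraph{Quantile Based Preferences.} We take from \cite{ANS} the device of counting items above a threshold. Our repair procedure also uses the idea behind their scapegoat algorithm, that an agent loses nothing by keeping only her best item. Caragiannis, Frank and Roy \cite{CFR} study quantile preferences over lotteries with fixed quantile parameters. For random one-to-one matchings, they adapt serial dictatorship to be strategyproof, efficient and proportional, and they obtain envy-freeness when the quantiles are distinct. In their model every agent receives one divisible unit. The choice of integral bundle sizes, on which our unconstrained results depend, does not arise there.

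\section{Model}

There is a set $N=\{1,\dots,n\}$ of $n\geq2$ agents and a set $M$ of $m\geq n$ items. Agent $i$ has item values $v_i(g)\geq0$ and a quantile $\tau_i\in[0,1]$. In statements about running time, these numbers are rational.

\begin{definition}[Quantile Valuations \cite{ANS}]
For an integer $s\geq1$, let $r_i(s)=\lfloor(1-\tau_i)s\rfloor+1$ if $\tau_i>0$, and let $r_i(s)=s$ if $\tau_i=0$. The value $v_i(B)$ of a nonempty bundle $B$ is the $r_i(|B|)$-th highest item value in $B$. We set $v_i(\varnothing)=0$.
\end{definition}

For $\tau_i>0$ this is the $\lceil\tau_i|B|\rceil$-th lowest value. In a strict instance, the unique item attaining $v_i(B)$ is the \emph{representative} of $B$.

Call $B$ \emph{$X$-good} for $i$ if $|B\cap X|\geq r_i(|B|)$. Then $v_i(B)\geq t$ exactly when $B$ is $X$-good for $X=\{g:v_i(g)\geq t\}$. The same holds with both inequalities in $t$ strict. The following facts are immediate from the definition and from $\lfloor x+y\rfloor\leq\lfloor x\rfloor+\lfloor y\rfloor+1$.

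\begin{observation}\label{obs:r}
For all positive integers $a,b$:
\begin{enumerate}
\item[(R1)] $r_i(1)=1$ and $r_i(a)\leq r_i(a+1)\leq r_i(a)+1$;
\item[(R2)] $r_i(a+b)\leq r_i(a)+r_i(b)$;
\item[(R3)] if $\tau_j\geq\tau_i$, then $r_j(a)\leq r_i(a)$.
\end{enumerate}
\end{observation}

\paragraph{Allocations.} An allocation $A=(A_1,\dots,A_n)$ partitions $M$ into nonempty bundles. Excluding empty bundles loses no welfare. If a bundle is empty, an agent with at least two items can give away her worst one, and by (R1) nobody is hurt.

In the \emph{unconstrained} setting every allocation is feasible. In the \emph{balanced} setting bundle sizes may differ by at most one. A size vector is feasible if it belongs to a feasible allocation. An allocation is \emph{Pareto optimal} (PO) if no feasible allocation is at least as good for everyone and better for someone.

\begin{definition}[Maximin Shares]
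For $J\subseteq N$ and $i\in J$, let $\mu_i(J,A)$ be the largest $t$ such that $\bigcup_{j\in J}A_j$ can be partitioned into $|J|$ nonempty bundles, each worth at least $t$ to $i$. In the balanced setting the partition must be balanced. The allocation $A$ is \emph{MMS} if $v_i(A_i)\geq\mu_i(N,A)$ for all $i$. It is \emph{GMMS} if $v_i(A_i)\geq\mu_i(J,A)$ for all $J$ and all $i\in J$.
\end{definition}

A partition of $M$ with sizes $s_1,\dots,s_n$ and all values at least $t$ exists exactly when $i$ values at least $\sum_j r_i(s_j)$ items at $t$ or more. This gives a formula for the maximin share.

\begin{observation}\label{obs:mms}
The maximin share of $i$ is her $p_i$-th highest item value, where $p_i$ is the minimum of $\sum_j r_i(s_j)$ over feasible size vectors $s$.
\end{observation}

\begin{definition}[Envy]
Agent $i$ \emph{envies} $j$ if $v_i(A_j)>v_i(A_i)$. An allocation is \emph{EF1} if, whenever $i$ envies $j$, some $g\in A_j$ satisfies $v_i(A_j\setminus\{g\})\leq v_i(A_i)$. It is \emph{swap-EF} if, whenever $i$ envies $j$, exchanging some item of $A_i$ with some item of $A_j$ removes this envy.
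\end{definition}

\begin{observation}\label{obs:efx}
If $A$ is EF1 and $i$ envies $j$, then deleting \emph{any} item that lowers $v_i(A_j)$ removes the envy. Thus EF1 is equivalent to EFX \cite{CKM} for items of positive marginal value.
\end{observation}

\begin{proof}
This is clear if $|A_j|=1$. Otherwise let $b_1\geq\dots\geq b_s$ be $i$'s values for the items of $A_j$, and let $r=r_i(s)$. Deleting an item gives the value $b_{r'}$ or $b_{r'+1}$, where $r'=r_i(s-1)\in\{r-1,r\}$. So every deletion that lowers the value gives the same value $b_{r+1}$.\qed
\end{proof}

\paragraph{Mechanisms.} A mechanism maps reported item values to a feasible allocation. It is \emph{strategyproof} if no agent can gain by misreporting. It is \emph{group strategyproof} if no coalition can change its reports so that no member loses and some member gains.

In a strict instance, an agent's preferences over bundles depend only on her quantile and her ranking of the items. A \emph{mechanism on rankings} takes a profile of strict rankings as input. It is \emph{neutral} if relabeling the items relabels each agent's representative accordingly.

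\begin{example}
Two agents have $\tau=2/5$, and both value six items at $6,5,4,3,2,1$. Here $r(1),\dots,r(5)$ equal $1,2,2,3,4$, and the maximin share is $3$. Serial dictatorship gives $\{6\}$ to the first agent and leaves the second with value $2$, below her share. Round robin gives $\{6,4,2\}$ and $\{5,3,1\}$, with values $(4,3)$. This is Pareto dominated by $\{6,5,2\}$ and $\{4,3,1\}$, with values $(5,3)$. Our mechanism returns the last allocation.
\end{example}

\section{Quota Mechanisms}\label{sec:quota}

Everything in this section applies to both the balanced and the unconstrained setting.

A \emph{plan} consists of an order of the agents and a feasible size vector $s$, both chosen without looking at the reports. We number the agents in the order of the plan and write
\[
h_i=r_i(s_i),\qquad H_k(s)=\sum_{j\leq k}r_j(s_j),\qquad H(s)=(H_1(s),\dots,H_n(s)).
\]
The plan is \emph{tight} if, for the same order, no feasible $s'$ satisfies $H(s')\leq H(s)$ coordinatewise with $H(s')\neq H(s)$.

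\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A plan with sizes $s$, and item values (ties are broken in a fixed order)}
\KwOut{An allocation $A$}
\For{$i=1,\dots,n$}{Agent $i$ takes her $h_i$ best remaining items, which form her \emph{core} $C_i$\;}
\For{$i=1,\dots,n$}{Agent $i$ takes her $s_i-h_i$ best remaining items\;}
\caption{The quota mechanism $Q(s)$}\label{alg:quota}
\end{algorithm}

Let $P_k=C_1\cup\dots\cup C_k$, with $P_0=\varnothing$, and let $t_i=\min_{g\in C_i}v_i(g)$. A \emph{completion} is any allocation with $|A_i|=s_i$ and $C_i\subseteq A_i$ for all $i$. The output of $Q(s)$ is a completion.

\subsection{Incentives and Efficiency}

\begin{lemma}\label{lem:count}
In every completion, $v_i(A_i)=t_i$. The number of items of $A_j$ that $i$ values above $t_i$ is at most $h_j$ if $j<i$, at most $h_i-1$ if $j=i$, and zero if $j>i$. In particular, $t_i$ is at least the $H_i(s)$-th highest item value of $i$. In a strict instance, every item worth at least $t_i$ to $i$ lies in $P_i$.
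\end{lemma}

\begin{proof}
Every item outside $P_i$ was available to $i$ when she chose her core. Hence it is worth at most $t_i$ to her, and less than $t_i$ in a strict instance. Moreover, $A_j\cap P_i$ equals $C_j$ for $j\leq i$ and is empty for $j>i$, and $C_i$ contains an item worth exactly $t_i$. All the statements follow.\qed
\end{proof}

\begin{proposition}\label{prop:sp}
Every quota mechanism is strategyproof. It is group strategyproof on strict instances.
\end{proposition}

\begin{proof}
Whatever $i$ reports, she receives $s_i$ items outside $P_{i-1}$, and $P_{i-1}$ does not depend on her report. The $h_i$-th highest value outside $P_{i-1}$ is $t_i$. So she cannot obtain more than $t_i$.

Now let the true instance be strict, and let $C_i$, $P_i$ and $t_i$ refer to the truthful run. Suppose that a coalition $K$ misreports and obtains $A'$, with $v_i(A'_i)\geq t_i$ for all $i\in K$. We show by induction that $P_k\subseteq A'_1\cup\dots\cup A'_k$. Assume this for $k-1$, so that $A'_k$ misses $P_{k-1}$.

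If $k\in K$, then $A'_k$ contains $h_k$ items worth at least $t_k$. By Lemma~\ref{lem:count}, the only such items outside $P_{k-1}$ are those of $C_k$. Thus $C_k\subseteq A'_k$ and $v_k(A'_k)=t_k$.

If $k\notin K$, take any $g\in C_k$ that is not in $A'_1\cup\dots\cup A'_{k-1}$. It was available when $k$ chose her new core. That core consists of $h_k$ items outside $P_{k-1}$, and fewer than $h_k$ items outside $P_{k-1}$ are better than $g$. So she took $g$.

This completes the induction, and shows that no member of $K$ gains.\qed
\end{proof}

\begin{lemma}\label{lem:rigid}
Let the plan be tight and the instance strict. If a feasible allocation $A'$ has $v_i(A'_i)\geq t_i$ for all $i$, then the $r_i(|A'_i|)$ best items of $A'_i$ are exactly $C_i$, and so $v_i(A'_i)=t_i$ for all $i$. In particular, the output of $Q(s)$ is Pareto optimal.
\end{lemma}

\begin{proof}
Let $s'$ be the size vector of $A'$, and let $D_i$ consist of the $r_i(s'_i)$ best items of $A'_i$. These sets are disjoint, and $D_i\subseteq P_i$ by Lemma~\ref{lem:count}. Hence $H_k(s')\leq|P_k|=H_k(s)$ for every $k$. Tightness forces equality throughout. Thus $D_1\cup\dots\cup D_k=P_k$ for every $k$, which gives $D_k=C_k$.\qed
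\end{proof}

\subsection{Characterization}

\begin{theorem}\label{thm:char}
Fix the quantiles and consider mechanisms on rankings. Every tight quota mechanism is neutral, Pareto optimal and group strategyproof. Conversely, if $f$ has these three properties, then there is a tight plan $s$ such that $f$ and $Q(s)$ give every agent the same representative on every profile.
\end{theorem}

\begin{proof}
Quota mechanisms are clearly neutral, so the first statement follows from Proposition~\ref{prop:sp} and Lemma~\ref{lem:rigid}. Let $f$ have the three properties.

\medskip\noindent\textbf{Unanimous profiles.} Let all agents report the same ranking, and let $s$ be the size vector chosen by $f$. Number the agents so that their representatives have positions $q_1<\dots<q_n$ in this ranking, where position $1$ is best. For each $j\leq k$, the $r_j(s_j)$ best items of agent $j$ lie among the first $q_k$ positions. Hence $H_k(s)\leq q_k$.

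On this profile, for any feasible $s'$, the mechanism $Q(s')$ gives agent $k$ the representative in position $H_k(s')$. Pareto optimality of $f$ therefore implies that $H_k(s)=q_k$ for all $k$, and that the plan is tight. By neutrality, $f$ and $Q(s)$ have the same representatives on every unanimous profile.

\medskip\noindent\textbf{General profiles.} Fix a profile $(\succ_1,\dots,\succ_n)$. Let $C_i$ and $x_i$ be the cores and representatives under $Q(s)$. Let $\succ^*$ list $C_1,\dots,C_n$ in turn, each $C_i$ ordered by $\succ_i$, followed by the other items. Let $R^k$ be the profile in which each agent $j\leq k$ reports $\succ_j$ and the others report $\succ^*$. The mechanism $Q(s)$ has the same cores and representatives on all the profiles $R^0,\dots,R^n$.

We show by induction that $f(R^k)$ has representatives $x_1,\dots,x_n$. This holds for the unanimous profile $R^0$. Suppose it holds for $A=f(R^{k-1})$, and let $A'=f(R^k)$.

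By Lemma~\ref{lem:rigid}, $A_k$ contains $C_k$, misses $P_{k-1}$, and has $r_k(|A_k|)=h_k$. So its representative is $x_k$ under $\succ_k$ as well as under $\succ^*$. Let $y$ be the representative of $A'_k$ under $\succ_k$. Strategyproofness at $R^k$ gives $y\succeq_k x_k$.

Every item above $x_k$ in $\succ_k$ lies in $P_k\setminus\{x_k\}$, and is therefore above $x_k$ in $\succ^*$. If $y\succ_k x_k$, agent $k$ would thus gain at $R^{k-1}$ by reporting $\succ_k$. Hence $y=x_k$.

Suppose some agent $j\neq k$ has a representative below $x_j$ in $A'$. At $R^k$, the coalition $\{j,k\}$ can report as in $R^{k-1}$. Then $j$ gains and $k$ does not lose, a contradiction. So every agent $j$ receives at least $x_j$ in $A'$, and Lemma~\ref{lem:rigid} gives equality. The case $k=n$ is the claim.\qed
\end{proof}

For two agents, strategyproofness and Pareto optimality together imply group strategyproofness, so individual incentives suffice in the theorem.

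\paragraph{The Canonical Plan.} Order the agents so that $\tau_1\geq\dots\geq\tau_n$. Choose a feasible $s$ that minimizes $H_n(s)$ and, subject to this, minimizes $\sum_kH_k(s)$. We call this plan \emph{canonical}. It is clearly tight. Since $\sum_kH_k(s)\leq nm$, we can find it by minimizing
\[
(nm+1)H_n(s)+\sum_kH_k(s)=\sum_j(nm+n-j+2)\,r_j(s_j).
\]
This objective is separable. A dynamic program over the number of agents treated and the number of items used solves it in $O(nm^2)$ arithmetic operations.

\section{Balanced Allocations}

\paragraph{Impossibility.} Among balanced allocations, EF1 is incompatible with Pareto optimality. Let two agents have $\tau=0$ and identical item values $4,3,2,1$. The only Pareto optimal balanced partition is $\{4,3\},\{2,1\}$. The poorer agent still envies the other after any one item is deleted from either bundle. One swap, however, is always enough.

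\begin{theorem}\label{thm:bal}
In the balanced setting with public heterogeneous quantiles, the quota mechanism of the canonical plan runs in polynomial time and is strategyproof, GMMS and swap-EF. On strict instances it is also Pareto optimal and group strategyproof.
\end{theorem}

\begin{proof}
By Section~\ref{sec:quota}, only the fairness properties remain. Let $A$ be the output.

\medskip\noindent\textbf{Groupwise shares.} Let $i\in J$. A balanced partition of $\bigcup_{j\in J}A_j$ into $|J|$ bundles has the sizes $(s_j)_{j\in J}$, up to order. For all of its bundles to be worth more than $t_i$ to $i$, the number of items above $t_i$ must be at least
\[
\sum_{j\in J}r_i(s_j)\ \geq\sum_{j\in J,\ j\leq i}h_j,
\]
where we used (R3). By Lemma~\ref{lem:count}, there are fewer such items.

\medskip\noindent\textbf{Envy.} Suppose $i$ envies $j$. By Lemma~\ref{lem:count}, $j<i$ and $A_j$ has at most $h_j\leq r_i(s_j)$ items above $t_i$. Exchange one of them with the worst item of $A_i$, which is worth at most $t_i$. Then $j$ holds fewer than $r_i(s_j)$ items above $t_i$, while the value of $i$'s bundle has not decreased.\qed
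\end{proof}

\section{Unconstrained Allocations}

\subsection{An Exactly Fair Mechanism}

Without the balance requirement, an agent who redivides a group's items may choose any bundle sizes. We show that a successful complaint, about envy or about a share, would yield a better plan.

\begin{lemma}\label{lem:ef1}
In the unconstrained setting, every completion for a tight plan is EF1.
\end{lemma}

\begin{proof}
Suppose $i$ envies $j$ even after her best item in $A_j$ is deleted. Then $s_j\geq2$, and $j<i$ by Lemma~\ref{lem:count}. After the deletion at most $h_j-1$ items above $t_i$ remain. Therefore
\[
1\leq r_i(s_j-1)\leq h_j-1.
\]
Set $s'_j=1$ and $s'_i=s_i+s_j-1$, and keep the other sizes. The quota of $j$ falls by $h_j-1\geq1$. By (R2), the quota of the later agent $i$ rises by at most $h_j-1$. Thus $H(s')\leq H(s)$ and $H_j(s')<H_j(s)$, which contradicts tightness.\qed
\end{proof}

\begin{theorem}\label{thm:main}
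In the unconstrained setting with public heterogeneous quantiles, the quota mechanism of the canonical plan runs in polynomial time and is strategyproof, GMMS and EF1. On strict instances it is also Pareto optimal and group strategyproof.
\end{theorem}

\begin{proof}
By Section~\ref{sec:quota} and Lemma~\ref{lem:ef1}, only GMMS remains. Suppose that $i\in J$ can partition $\bigcup_{j\in J}A_j$ into bundles of sizes $b_1,\dots,b_{|J|}$, each worth more than $t_i$ to her. Let $J^-=\{j\in J:j\leq i\}$. Counting the items above $t_i$ with Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:complaint}
\sum_{\ell}r_i(b_\ell)\ <\ \sum_{j\in J^-}h_j.
\end{equation}

We modify the list $b$ in two stages. First, repeatedly replace two entries by their sum until $|J^-|$ entries remain. Second, decrease entries, keeping them positive, until their total is $\sum_{j\in J^-}s_j$. This is possible because that total lies between $|J^-|$ and $\sum_{j\in J}s_j$. By (R2) and (R1), neither stage increases the left side of \eqref{eq:complaint}.

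Assign the resulting entries as new sizes $s'_j$ to the agents of $J^-$, and put $s'_j=s_j$ for all other agents. Then $s'$ is feasible. Every $j\in J^-$ has $\tau_j\geq\tau_i$, so (R3) gives
\[
\sum_{j\in J^-}r_j(s'_j)\ \leq\sum_{j\in J^-}r_i(s'_j)\ <\sum_{j\in J^-}h_j.
\]
Hence $H_n(s')<H_n(s)$, contrary to the choice of $s$.\qed
\end{proof}

\begin{corollary}
In the unconstrained setting, every neutral, Pareto optimal and group strategyproof mechanism on rankings is EF1.
\end{corollary}

\begin{proof}
Let $s$ be the plan from Theorem~\ref{thm:char}. By Lemma~\ref{lem:rigid}, each output contains the cores of $Q(s)$ and has a size vector $s'$ with $H(s')=H(s)$. It is therefore a completion for the tight plan $s'$, and Lemma~\ref{lem:ef1} applies.\qed
\end{proof}

\begin{remark}
The version of EFX in Observation~\ref{obs:efx} cannot be strengthened in either of the usual ways while keeping Pareto optimality. Take two identical agents. With $\tau=2/3$ and values $4,3,2,1$, every Pareto optimal allocation has two bundles of size two, worth $4$ and $3$. Deleting the item of zero marginal value from the better bundle leaves the envy. With $\tau=0$ and values $3,2,1$, the only Pareto optimal partition is $\{3\},\{2,1\}$. The poorer agent still envies after discarding her item of negative marginal value.
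\end{remark}

\subsection{Fairness and Welfare with Ties}

With ties, Pareto optimality alone can be intractable. For $\tau=1/4$ and values in $\{0,1\}$, it is NP-hard to decide whether all agents can receive value $1$ \cite{ANS}, and any Pareto optimal allocation reveals the answer. Nevertheless, EF1 can always be added at no loss.

The argument needs only two properties. Call a nonnegative valuation with $v(\varnothing)=0$ \emph{averaging} if, for all disjoint nonempty $B$ and $B'$,
\begin{equation}\label{eq:avg}
v(B)\leq\max_{g\in B}v(\{g\})\qquad\text{and}\qquad v(B\cup B')\geq\min\{v(B),v(B')\}.
\end{equation}
Quantile valuations are averaging, with the second inequality following from (R2). The mean item value is another example.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{An allocation $A$ and averaging valuations}
\While{some $i$ envies some $j$, and no single deletion from $A_j$ removes the envy}{
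Let $g$ be a best item of $A_j$ for agent $j$\;
$A_i\gets A_i\cup(A_j\setminus\{g\})$ and $A_j\gets\{g\}$\;}
\Return $A$\;
\caption{EF1 repair}\label{alg:repair}
\end{algorithm}

\begin{theorem}\label{thm:repair}
For averaging valuations, Algorithm~\ref{alg:repair} returns an unconstrained EF1 allocation in which no agent is worse off than at the start. For quantile valuations, with ties and heterogeneous quantiles allowed, it takes $O(n^2m)$ steps.
\end{theorem}

\begin{proof}
Consider a step in which $j$ donates and $i$ receives. We have $v_i(A_j\setminus\{g\})>v_i(A_i)\geq0$, so $|A_j|\geq2$. By \eqref{eq:avg}, neither agent's value falls. Also by \eqref{eq:avg}, agent $i$ receives an item worth more to her than her previous bundle.

Consider a run of consecutive steps in which no value changes. An agent who receives during the run cannot donate later in the run, since she would keep her best item and her value would rise. An agent who donates is left with one item, and cannot donate again before receiving. So each agent donates at most once, and the run has at most $n$ steps.

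Each agent has finitely many possible values, so the algorithm stops, and its output is EF1. Under quantile valuations each agent has at most $m$ possible values. At most $n(m-1)$ steps then change a value, which gives the bound.\qed
\end{proof}

\begin{corollary}\label{cor:all}
Every instance with quantile valuations has an unconstrained allocation that is MMS, EF1 and Pareto optimal. Moreover, every welfare function that is nondecreasing in the agents' values has an unconstrained maximizer that is EF1 and Pareto optimal.
\end{corollary}

\begin{proof}
Start from the allocation of Theorem~\ref{thm:main}, or from a welfare maximizer. Pass to a Pareto optimal allocation that is at least as good for everyone, and apply Algorithm~\ref{alg:repair}.\qed
\end{proof}

\subsection{Strategyproofness with Ties}

We now determine when strategyproofness can be added to the first statement of Corollary~\ref{cor:all}. Define
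\[
\mathcal T=\{0,1\}\cup\Big\{\tau\in(0,1):\ \frac{\tau}{1-\tau}=k+\frac1q\ \text{ for some integers }k\geq0,\ q\geq1\Big\}.
\]

\begin{theorem}\label{thm:dich}
Fix $n\geq2$ and a common public quantile $\tau$. Consider unconstrained allocations with ties allowed.
\begin{enumerate}
\item If $\tau\in\mathcal T$, then for every $m\geq n$ some mechanism, not necessarily running in polynomial time, is strategyproof, Pareto optimal, MMS and EF1.
\item If $\tau\notin\mathcal T$, then for some $m\geq n$ no mechanism is strategyproof, Pareto optimal and MMS.
\end{enumerate}
\end{theorem}

For $0<\tau<1$, put $\beta=1/(1-\tau)$. We have $r(s)\leq h$ exactly when $s<\beta h$. The largest such size is $c(h)=\lceil\beta h\rceil-1\geq h$. Let
\[
u(h)=\beta h-c(h)\in(0,1]
\]
be the loss due to rounding. Note that $u(h)\equiv h\,u(1)\pmod 1$.

\begin{lemma}\label{lem:arith}
For $0<\tau<1$, we have $\tau\in\mathcal T$ if and only if $u(h)\geq u(1)$ for all $h\geq1$.
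\end{lemma}

\begin{proof}
Since $\beta=1+\tau/(1-\tau)$, membership in $\mathcal T$ means that $u(1)=1/q$ for an integer $q\geq1$. In that case every $u(h)$ is a positive multiple of $1/q$. Otherwise let $h=\lceil1/u(1)\rceil$. Then $1<h\,u(1)<1+u(1)$, and so $u(h)=h\,u(1)-1<u(1)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dich}, part 1]
Let $p$ be the number from Observation~\ref{obs:mms}. It is the same for all agents.

\medskip\noindent\textbf{Bundle sizes.} We first find a feasible $s$ with
\begin{equation}\label{eq:unit}
r(s_j)=1\ \text{ for }j<n,\qquad r(s_n)\leq p-n+1.
\end{equation}
For $\tau\in\{0,1\}$, take $s=(1,\dots,1,m-n+1)$. Otherwise, the definition of $p$ gives positive integers $k_1,\dots,k_n$ with sum $p$ and $\sum_jc(k_j)\geq m$. By Lemma~\ref{lem:arith},
\[
(n-1)c(1)+c(p-n+1)-\sum_jc(k_j)=\sum_ju(k_j)-(n-1)u(1)-u(p-n+1)>-1.
\]
The left side is an integer, so $(n-1)c(1)+c(p-n+1)\geq m$. As $m\geq n$, we can choose positive sizes $s_j\leq c(1)$ for $j<n$ and $s_n\leq c(p-n+1)$ that sum to $m$.

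\medskip\noindent\textbf{The mechanism.} Let $\mathcal A_0$ be the set of all allocations, and let $\mathcal A_k$ consist of the members of $\mathcal A_{k-1}$ that are best for agent $k$. Every member of $\mathcal A_n$ is Pareto optimal. Algorithm~\ref{alg:repair} therefore preserves its values, so $\mathcal A_n$ contains an EF1 allocation $A$. The mechanism returns such an allocation. It is strategyproof because agent $k$ cannot affect $\mathcal A_{k-1}$.

\medskip\noindent\textbf{Maximin shares.} Fix $k$. For each $j<k$, let $g_j$ be a best item of $A_j$ for $j$. Build an allocation with sizes $s$ in which each $j<k$ holds $g_j$, and $k$ holds her $r(s_k)$ best items outside $\{g_1,\dots,g_{k-1}\}$. By \eqref{eq:unit}, each $j<k$ receives at least $v_j(A_j)$. Agent $k$ receives at least her $p$-th highest value, since $k-1+r(s_k)\leq p$. The new allocation lies in $\mathcal A_{k-1}$, so $v_k(A_k)$ is at least her maximin share.\qed
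\end{proof}

\begin{proof}[of Theorem~\ref{thm:dich}, part 2]
\textbf{Choosing the number of items.} For $\varepsilon>0$, the function $k\mapsto u(k)+\varepsilon k$ attains a minimum over the positive integers. By Lemma~\ref{lem:arith}, $k=1$ is not a minimizer when $\varepsilon$ is small. The minimizer is unique for all but countably many $\varepsilon$. Fix an $\varepsilon$ with a unique minimizer $h\geq2$, and set $m=n\,c(h)$.

Consider an allocation with $k_j=r(|A_j|)$ and $\sum_jk_j\leq nh$. Then
\begin{align*}
m\leq\sum_jc(k_j)&=(\beta+\varepsilon)\sum_jk_j-\sum_j\big(u(k_j)+\varepsilon k_j\big)\\
&\leq(\beta+\varepsilon)nh-n\big(u(h)+\varepsilon h\big)=m.
\end{align*}
Equality forces $k_j=h$ for all $j$. In particular $r(c(h))=h$, and the maximin share is the $nh$-th highest value. Fix a set $W$ of $nh$ items. We have shown that
\begin{equation}\label{eq:rigid}
\text{if all $n$ bundles are $W$-good, then $r(|A_j|)=h$ for every $j$.}
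\end{equation}

Suppose that a mechanism has the three properties. Write $\mathbf 1_X$ for the valuation with value $1$ on the items of $X$ and $0$ on the others. Agents $3,\dots,n$ report $\mathbf 1_W$ throughout, so we list only the reports of agents $1$ and $2$. Call a valuation \emph{standard} if it has distinct positive values on $W$ and is zero elsewhere. By MMS, an agent who reports $\mathbf 1_W$ or a standard valuation receives a $W$-good bundle.

\medskip\noindent\textbf{Claim.} Let $v$ be standard with best item $a$, and let $X\subseteq W\setminus\{a\}$ have $h$ items. At $(v,\mathbf 1_X)$, agent $2$ receives an $X$-good bundle. The same holds with agents $1$ and $2$ exchanged.

\medskip\noindent\emph{Proof of Claim.} Suppose agent $2$ receives value $0$. We could give $\{a\}$ to agent $1$, one other item of $W$ to each of the agents $3,\dots,n$, and the rest to agent $2$. By Pareto optimality, the actual bundle $B$ of agent $1$ must therefore be worth $v(a)$. This means that $a\in B$ and $r(|B|)=1$.

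Choose $Y\subseteq W\setminus X$ with $|Y|=h$ and $a\in Y$. Let $v'$ be standard, with best item $a$ and with $Y$ as its $h$ best items. Let $w$ be standard with $X$ as its $h$ best items.

At $(v',w)$, statement \eqref{eq:rigid} limits agents $1$ and $2$ to their $h$-th highest values. Both limits can be reached while the other agents keep value $1$. To do so, split $W$ into $Y$, $X$ and $n-2$ further sets of size $h$, and fill each up to size $c(h)$. By Pareto optimality, agent $2$ therefore receives an $X$-good bundle at $(v',w)$.

By strategyproofness, she also receives an $X$-good bundle at $(v',\mathbf 1_X)$. At that profile all bundles are $W$-good, so \eqref{eq:rigid} gives agent $1$ a value below $v'(a)$. By reporting $v$ she would obtain $B$, which is worth $v'(a)$ to her. This contradiction proves the claim. The argument is symmetric in the two agents.

\medskip\noindent\textbf{The contradiction.} Choose distinct $a_1,a_2\in W$ and a set $Z\subseteq W\setminus\{a_1,a_2\}$ of size $h-1\geq1$. For $i=1,2$, let $v_i$ be standard, with best item $a_i$ and with $X_i=Z\cup\{a_i\}$ as its $h$ best items.

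At $(v_1,v_2)$, the claim lets agent $i$ secure an $X_i$-good bundle by reporting $\mathbf 1_{X_i}$. By strategyproofness, her actual bundle is $X_i$-good. By \eqref{eq:rigid}, it then contains all of $X_i$. So both bundles contain $Z$, which is impossible.\qed
\end{proof}

For example, $\tau=2/5$ gives $h=2$ and $m=3n$.

\subsection{Private Quantiles}

The mechanism built from $\mathcal A_0,\dots,\mathcal A_n$ above remains strategyproof, Pareto optimal and EF1 when agents also report their quantiles, by the same argument. Exact maximin shares cannot be added.

\begin{theorem}\label{thm:private}
Let $n=2$ and $m=4$, and let each agent report a strict ranking and a quantile in $\{1/2,2/3\}$. In the unconstrained setting, no mechanism is strategyproof, Pareto optimal and MMS.
\end{theorem}

\begin{proof}
For $\tau=1/2$, the numbers $r(1),r(2),r(3)$ are $1,2,2$, and the maximin share is the third best item. For $\tau=2/3$ they are $1,1,2$, and the share is the second best item. We write $abcd$ for the ranking $a\succ b\succ c\succ d$.

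Suppose such a mechanism exists. If both agents report $(1/2,abcd)$, then at least one of them has representative $c$ or $d$. Pareto optimality therefore forces the partition $\{a\},\{b,c,d\}$. Call the holder of $\{a\}$ the \emph{winner} of $abcd$. We show that $abcd$ and $adbc$ have different winners. By symmetry, let agent $1$ win $abcd$, and fix her report at $(1/2,abcd)$.

Let agent $2$ report $(2/3,abcd)$. By MMS, agent $2$ receives at least $b$ and agent $1$ at least $c$. They cannot both receive at least $b$, since their bundles would then have sizes at most $1$ and $2$. So agent $1$ has representative $c$. The allocation $(\{b,c\},\{a,d\})$ and Pareto optimality show that agent $2$ has representative $a$. Her bundle thus contains $a$ and has at most two items. Agent $1$ cannot hold a pair containing $d$, so agent $2$ holds $\{a\}$ or $\{a,d\}$. The first would reward a misreport from $(1/2,abcd)$. Hence she holds $\{a,d\}$.

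Now let the true type of agent $2$ be $(1/2,adbc)$. She can obtain $\{a,d\}$, which she prefers to $\{b,c,d\}$. So agent $1$ does not receive $\{a\}$, which is her only bundle with representative $a$. If agent $1$ were the winner of $adbc$, she could obtain $\{a\}$ by reporting $(1/2,adbc)$. Hence agent $2$ wins $adbc$.

The labels were arbitrary, so the winner changes at every step of the cycle $abcd\to adbc\to acdb\to abcd$. This is impossible for a cycle of length three.\qed
\end{proof}

\section{Identical Valuations}

We first show that instances with a common ranking are the worst case for welfare, and that quota mechanisms solve them exactly.

\begin{proposition}\label{prop:welfare}
In either setting, fix the quantiles and a list $w_i(1)\geq\dots\geq w_i(m)$ for each agent $i$. Consider all instances in which the item values of each $i$ are a permutation of her list. Let $F$ be a nondecreasing welfare function, and let $F^*$ be its optimum on the instance with $v_i(g_k)=w_i(k)$ for all $i$ and $k$. Then some tight quota mechanism attains welfare at least $F^*$ on all these instances.
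\end{proposition}

\begin{proof}
Take an optimal allocation $A$, with sizes $s$, for the instance defining $F^*$. Let $q_i$ be the $r_i(s_i)$-th smallest index of an item of $A_i$, so that $v_i(A_i)=w_i(q_i)$. Number the agents so that $q_1<\dots<q_n$. As in Theorem~\ref{thm:char}, we have $H_i(s)\leq q_i$. Choose a tight $s'$ with $H(s')\leq H(s)$. By Lemma~\ref{lem:count}, on every instance considered, $Q(s')$ gives agent $i$ at least $w_i(H_i(s'))\geq w_i(q_i)$.\qed
\end{proof}

No algorithm can guarantee more than $F^*$ on this family, whether or not it is strategyproof.

\begin{corollary}
If all agents have the same item values and quantile, an unconstrained allocation of maximum utilitarian welfare, or of maximum Nash product, can be found in polynomial time.
\end{corollary}

\begin{proof}
Let $w$ be the common sorted list of values. By Proposition~\ref{prop:welfare}, it suffices to maximize $\sum_kw(H_k(s))$, or $\prod_kw(H_k(s))$, over size vectors $s$. Use a dynamic program with states $(k,\ s_1+\dots+s_k,\ H_k(s))$. There are $O(nm^2)$ states, each with at most $m$ choices for the next size.\qed
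\end{proof}

\section{Conclusions and Future Work}

With public quantiles and strict rankings, one polynomial-time mechanism gives exact groupwise maximin shares, EF1, Pareto optimality and group strategyproofness for unconstrained allocations. Neither assumption can be dropped in general. Without incentive constraints, MMS, EF1 and Pareto optimality are compatible on every instance.

Several questions remain. A Pareto improvement preserves maximin shares, but it changes the items held by each group. We do not know whether GMMS and Pareto optimality are always compatible when there are ties. We also do not know whether exact maximin shares can be guaranteed truthfully with private quantiles if efficiency is given up. Finally, it would be interesting to extend Theorem~\ref{thm:dich} to heterogeneous quantiles and to randomized mechanisms.

\end{document}
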